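# Second Order Rigidity of Inclusions of Proximal Subdifferentials in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $f$ and $g$ be proper lower semicontinuous functions on a connected open subset of $\mathbb R^n$, with the proximal subdifferential of $f$ included in that of $g$. We prove that every second order subjet of $f$ is a limit of subjets of $g$. We deduce that $f$ and $g$ differ by a constant whenever $g$ is locally the sum of a superharmonic function and a $W^{2,n}$ function, or is a locally Lipschitz supersolution of a uniformly elliptic equation. For the class of locally Lipschitz functions in $W^{2,p}_{\rm loc}(\mathbb R^n)$, $n\ge2$, equality of proximal subdifferentials can be integrated exactly when $p>n/2$ or $n=2$, inclusion exactly when $p\ge n$, and enlarged inclusion exactly when $p>n$.

## 1 Introduction

By a theorem of Rockafellar [16], two proper lower semicontinuous convex functions $f$ and $g$ on a Banach space differ by a constant as soon as

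$$\partial f(x)\subset\partial g(x)\quad\text{for all }x.\tag{1.1}$$

Much work has gone into finding the nonconvex functions $g$ that are determined in this way. Poliquin [15] treated primal lower nice functions, and Borwein and Moors [5] treated essentially smooth Lipschitz functions. Thibault and Zagrodny [19] replaced (1.1) by the enlarged inclusion

$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B\quad\text{for all }x,\tag{1.2}$$

and proved that, for convex $g$, it makes $f$ the sum of $g$ and a $\gamma$-Lipschitz function. In [20], which is our starting point, they reached the same conclusion for subdifferentially and directionally stable functions. Further classes appear in [13, 14, 21]. To our knowledge, each of these theorems either tolerates the enlargement or also holds for the Clarke subdifferential.

The proximal subdifferential $\partial^P$ is the smallest of the usual subdifferentials of nonconvex functions. Benoist [3] showed that it does not determine all Lipschitz functions on the line; see also Borwein, Girgensohn and Wang [4].

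This paper shows that on $\mathbb R^n$ the exact inclusion (1.1) for $\partial^P$ is a *second order* condition. In section 3 we prove, for arbitrary lower semicontinuous $f$ and $g$, that it forces every second order subjet of $f$ to be a limit of subjets of $g$. Thus $f$ is a viscosity supersolution of every continuous equation $\Phi(x,Du,D^2u)=0$ of which $g$ is one.

Section 4 derives integration theorems on connected open sets. The inclusion determines every function that is locally the sum of a superharmonic function and a $W^{2,n}$ function. For $n\ge2$, such a function may be infinite on a dense set and discontinuous wherever it is finite. The inclusion also determines the locally Lipschitz supersolutions of uniformly elliptic equations.

Section 5 shows that, for $n\ge2$, both results fail for (1.2) with any $\gamma>0$, and fail for the limiting and Clarke subdifferentials. Section 6 gives the exact range of each integration property over the locally Lipschitz functions $g\in W^{2,p}_{\rm loc}(\mathbb R^n)$, $n\ge2$:

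| Hypothesis | Conclusion | Valid for all such $g$ exactly when |
|---|---|---|
| $\partial^Pf=\partial^Pg$ | $f-g$ is constant | $p>n/2$ or $n=2$ |
| $\partial^Pf\subset\partial^Pg$ | $f-g$ is constant | $p\ge n$ |
| $\partial^Pf\subset\partial^Pg+\gamma\mathbb B$, $\gamma>0$ | $f-g$ is $\gamma$-Lipschitz | $p>n$ |

Sufficiency in the first row follows from classical differentiability theory [7], and in the last row from [20]. Our contributions are sufficiency in the middle row and necessity in all three. We do not characterize the individual functions that are determined, and our arguments are finite dimensional.

Several ideas are borrowed. Reading curvature almost everywhere from the normal bundle of a closed set is familiar in geometric measure theory [12, 18]. Tilting a test function comes from Jensen's lemma [9]. The measure estimates follow the method of Aleksandrov, Bakelman and Pucci [11, Chapter 9] and its use in [6, 22] to differentiate viscosity solutions almost everywhere. The subdifferential realized in Proposition 5.1 is the $n$-dimensional analogue of Benoist's.

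## 2 Preliminaries

Throughout, $X$ is a nonempty connected open subset of $\mathbb R^n$. The closed and open Euclidean unit balls are $\mathbb B$ and $\mathbb U$, and $|V|$ is the outer Lebesgue measure of a set $V$. Functions take values in $\mathbb R\cup\{+\infty\}$, and minimizers are required to lie in the effective domain. We write $t^\pm=\max\{\pm t,0\}$.

Let $f$ be lower semicontinuous on $X$ and finite at $x$. Then $v\in\partial^Pf(x)$ if, for some integer $k\ge1$,

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac k2\|y-x\|^2\quad\text{for all }y\in X\text{ with }\|y-x\|<1/k.\tag{2.1}$$

We call $x$ a *$k$-contact point* of $f$ when (2.1) holds for some $v$. Outside $\operatorname{dom}f$ the subdifferential is empty. For $\varphi$ of class $C^2$ one has $\partial^P(f-\varphi)=\partial^Pf-\nabla\varphi$. The points with $f(x)\le k$ at which (2.1) holds for some $v\in k\mathbb B$ form a closed subset of $X$. Hence $\operatorname{dom}\partial^Pf$ is a Borel set.

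The *second order subjet* $J^{2,-}f(x)$ consists of the pairs $(v,A)$, with $A$ a symmetric matrix, such that

$$f(y)\ge f(x)+\langle v,y-x\rangle+\tfrac12\langle A(y-x),y-x\rangle+o(\|y-x\|^2).$$

Given a continuous function $\Phi$, we say that $f$ is a *supersolution* of $\Phi=0$ if $\Phi(x,v,A)\le0$ whenever $x\in\operatorname{dom}f$ and $(v,A)\in J^{2,-}f(x)$.

***Definition 2.1*** A proper lower semicontinuous function $g$ on $X$ has *property* (I) if every proper lower semicontinuous $f$ satisfying

$$\partial^Pf(x)\subset\partial^Pg(x)\quad\text{for all }x\in X\tag{2.2}$$

is of the form $g+c$ with $c\in\mathbb R$. It has *property* (E) if this is true when equality holds in (2.2). For $X$ convex and $\gamma>0$, it has *property* (I$_\gamma$) if every proper lower semicontinuous $f$ satisfying (1.2) for $\partial^P$ is the sum of $g$ and a $\gamma$-Lipschitz function.

A proper lower semicontinuous function on an open ball whose proximal subgradients are bounded is finite and Lipschitz there [8, Theorem 1.7.3]. By connectedness, if $g$ is locally Lipschitz, then so is every $f$ considered in Definition 2.1.

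At a point of approximate differentiability, the only possible proximal subgradient is the approximate gradient. A function in $W^{1,1}_{\rm loc}$ is approximately differentiable almost everywhere, with its weak gradient as approximate gradient [10, Section 6.1]. This gives the following lemma.

***Lemma 2.1*** *If $f,g\in W^{1,1}_{\rm loc}(X)$ and $\partial^Pf(x)\cap\partial^Pg(x)\neq\varnothing$ for almost every $x$, then $f-g$ is almost everywhere equal to a constant.*

A proper lower semicontinuous function $s$ on $X$ is *superharmonic* if, on every closed ball in $X$, it dominates each continuous function that is harmonic inside and is at most $s$ on the boundary. Such a function satisfies $\Delta s\le0$ as a distribution and, by the Riesz decomposition, belongs to $W^{1,1}_{\rm loc}$. Its convolutions with radial mollifiers converge to it at every point. In particular, two superharmonic functions that agree almost everywhere are equal (see [2]).

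We use Alexandrov's theorem in the following form [17, Theorems 13.2 and 13.51].

***Theorem 2.1*** *Let $F\colon\mathbb R^n\to\mathbb R$ be convex. At almost every $v$, the function $F$ is differentiable and there is a symmetric matrix $P\ge0$ such that*

$$F(v+h)=F(v)+\langle\nabla F(v),h\rangle+\tfrac12\langle Ph,h\rangle+o(\|h\|^2),$$
$$\partial F(v+h)\subset\nabla F(v)+Ph+o(\|h\|)\mathbb B.$$

At these points we call $F$ *twice differentiable* and write $P=D^2F(v)$.

Finally, if $u$ is lower semicontinuous and the compact set $K\subset X$ meets $\operatorname{dom}u$, we put

$$u_K^*(v)=\max_{y\in K}\{\langle v,y\rangle-u(y)\}.$$

This is a finite convex function, and every point attaining the maximum belongs to $\partial u_K^*(v)$.

## 3 Proximal Subgradients and Second Order Subjets

Connectedness of $X$ is not used in this section. We start with a standard duality argument.

***Lemma 3.1*** *Suppose that $u_K^*$ is twice differentiable at $v$ and that the maximum defining $u_K^*(v)$ is attained at $x\in\operatorname{int}K$. If $T$ is symmetric and $T-D^2u_K^*(v)$ is positive definite, then for $y$ near $x$*

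$$u(y)\ge u(x)+\langle v,y-x\rangle+\tfrac12\langle T^{-1}(y-x),y-x\rangle.$$

**Proof** We have $x=\nabla u_K^*(v)$. For $y\in K$ and small $h$, Theorem 2.1 gives

$$u(y)\ge\langle v+h,y\rangle-u_K^*(v+h)\ge u(x)+\langle v+h,y-x\rangle-\tfrac12\langle Th,h\rangle.$$

Take $h=T^{-1}(y-x)$. ∎

In the next theorem no relation between $f$ and $g$ is assumed.

***Theorem 3.1*** *Let $f$ and $g$ be lower semicontinuous on $X$. Almost every $v\in\mathbb R^n$ has the following property. If $x$ is a local minimizer of $f-\langle v,\cdot\rangle$ and $v\in\partial^Pg(x)$, then there is $c>0$ such that*

$$g(y)\ge g(x)+\langle v,y-x\rangle+c\|y-x\|^2\quad\text{for all }y\text{ near }x.\tag{3.1}$$

**Proof** Fix an integer $M\ge1$ and a closed ball $B\subset X$ with rational center and radius. Let $V$ be the set of $v$ for which some $x\in\operatorname{int}B\cap\operatorname{dom}f\cap\operatorname{dom}g$ satisfies, for all $y\in B$,

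$$f(y)\ge f(x)+\langle v,y-x\rangle,\qquad g(y)\ge g(x)+\langle v,y-x\rangle-\frac M2\|y-x\|^2.\tag{3.2}$$

Every pair $(x,v)$ in the statement satisfies (3.2) for one of the countably many choices of $(M,B)$. It therefore suffices to prove (3.1) for almost every $v\in V$ and every $x$ associated with it by (3.2). We may suppose $V\ne\varnothing$.

Put $u=g+\frac M2\|\cdot\|^2$, $F=f_B^*$ and $G=u_B^*$. The inequalities (3.2) say that $x$ attains the maxima defining $F(v)$ and $G(v+Mx)$. Hence

$$x\in\partial F(v)\cap\partial G(v+Mx).\tag{3.3}$$

Let $N_F$ and $N_G$ be the null sets where $F$ and $G$ fail to be twice differentiable. The resolvent $R=(I+M\partial F)^{-1}$ is nonexpansive on $\mathbb R^n$, so $R(N_G)$ is null. Thus almost every $v\in V$ lies outside $N_F\cup R(N_G)$ and is a point of outer density one of $V$.

Fix such a $v$. The associated point is $x=\nabla F(v)$. The point $z=v+Mx$ satisfies $R(z)=v$, so $z\notin N_G$. Put $P=D^2F(v)$ and $Q=D^2G(z)$.

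Let $e\in\mathbb R^n$. By the density property, there are $t_j\downarrow0$ and $v_j\in V$ with $(v_j-v)/t_j\to e$. Let $x_j$ be associated with $v_j$, and put $z_j=v_j+Mx_j$. By (3.3) and Theorem 2.1 applied to $F$,

$$(x_j-x)/t_j\to Pe,\qquad (z_j-z)/t_j\to(I+MP)e.$$

Applied to $G$, they give $(x_j-x)/t_j\to Q(I+MP)e$. Since $e$ is arbitrary,

$$Q=P(I+MP)^{-1}.$$

The eigenvalues of $Q$ thus have the form $\lambda/(1+M\lambda)$ with $\lambda\ge0$, and are strictly less than $1/M$. Choose $M'>M$ such that they are also strictly less than $1/M'$. Lemma 3.1 with $T=I/M'$ yields

$$u(y)\ge u(x)+\langle z,y-x\rangle+\frac{M'}2\|y-x\|^2$$

near $x$. This is (3.1) with $c=(M'-M)/2$. ∎

***Theorem 3.2*** *Let $f$ and $g$ be lower semicontinuous on $X$ and satisfy (2.2). For every $x\in\operatorname{dom}f$ and $(v,A)\in J^{2,-}f(x)$, there are $(x_j,v_j,A_j)\to(x,v,A)$ with $(v_j,A_j)\in J^{2,-}g(x_j)$. In particular, if $\Phi(x,v,A)$ is continuous and $g$ is a supersolution of $\Phi=0$, then so is $f$.*

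**Proof** Fix $\varepsilon>0$ and put

$$\varphi(y)=\langle v,y-x\rangle+\tfrac12\langle(A-\varepsilon I)(y-x),y-x\rangle.$$

The point $x$ is the only minimizer of $f-\varphi$ on some closed ball $B\subset X$ centered at $x$, of radius at most $\varepsilon$. By lower semicontinuity, for all small $\xi$ the minimum of $f-\varphi-\langle\xi,\cdot\rangle$ over $B$ is attained at an interior point $x'$. Then (2.2) gives $\xi\in\partial^P(g-\varphi)(x')$.

Choose such a $\xi$ with $\|\xi\|\le\varepsilon$, outside the exceptional set of Theorem 3.1 for $f-\varphi$ and $g-\varphi$. Then $x'$ is a local minimizer of $g-\varphi-\langle\xi,\cdot\rangle$, so

$$(\nabla\varphi(x')+\xi,\;A-\varepsilon I)\in J^{2,-}g(x').$$

Let $\varepsilon\downarrow0$. ∎

## 4 Exact Inclusion of Proximal Subdifferentials

***Definition 4.1*** A function $g$ belongs to $\mathcal S(X)$ if every point of $X$ lies in an open ball on which $g=s+w$, where $s$ is superharmonic and $w$ is a continuous function in $W^{2,n}_{\rm loc}$.

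***Remark 4.1*** Every $W^{2,n}_{\rm loc}$ function has a continuous representative. More generally, suppose $g\in L^1_{\rm loc}(X)$ satisfies $\Delta g\le h$ as a distribution, with $h\in L^n_{\rm loc}$. Solving $\Delta w=h$ locally [11, Theorem 9.9] shows that $g$ has a representative in $\mathcal S(X)$.

Theorem 3.1 lets us estimate the minimizers of the unknown function $f$ by the Laplacian of $g$.

***Proposition 4.1*** *Let $g=s+w$ on $X$, with $s$ and $w$ as in Definition 4.1, and let the lower semicontinuous function $f$ satisfy (2.2). Let $U$ be open with compact closure in $X$, and let $\varphi\in C^2(U)$. The set $V$ of all $v$ such that $f-\varphi-\langle v,\cdot\rangle$ has a local minimizer in $U$ satisfies*

$$|V|\le n^{-n}\int_U\big[(\Delta w-\Delta\varphi)^+\big]^n.\tag{4.1}$$

**Proof** Let $g_j$ and $w_j$ be the convolutions of $g$ and $w$ with a radial mollifier of radius $1/j$. For large $j$ they are smooth on $U$, and $\Delta g_j\le\Delta w_j$. Let $V_j$ be the image under $\nabla(g_j-\varphi)$ of the set $\{y\in U:D^2(g_j-\varphi)(y)\ge0\}$. The area formula and the inequality $\det A\le(\operatorname{tr}A/n)^n$ for $A\ge0$ give

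$$|V_j|\le n^{-n}\int_U\big[(\Delta w_j-\Delta\varphi)^+\big]^n.\tag{4.2}$$

Apply Theorem 3.1 to $f-\varphi$ and $g-\varphi$ on $U$. By (2.2), for almost every $v\in V$ there are $x\in U\cap\operatorname{dom}g$ and $c,r>0$ such that, on $x+2r\mathbb B\subset U$,

$$g(y)\ge g(x)+\varphi(y)-\varphi(x)+\langle v,y-x\rangle+c\|y-x\|^2.$$

The right side is continuous, so its mollifications converge to it uniformly on $x+r\mathbb B$. Also $g_j(x)\to g(x)$. Hence, for all large $j$, the value of $g_j-\varphi-\langle v,\cdot\rangle$ at $x$ is less than its minimum on the sphere $\|y-x\|=r$. This function then has a local minimizer in $U$, so $v\in V_j$.

Fatou's lemma gives $|V|\le\liminf_j|V_j|$. Since $\Delta w_j\to\Delta w$ in $L^n(U)$, (4.1) follows from (4.2). ∎

The next lemma describes what happens when proximal subgradients fail to exist on a set of positive measure.

***Lemma 4.1*** *Let $f$ be lower semicontinuous and finite almost everywhere on $X$, and suppose $|X\setminus\operatorname{dom}\partial^Pf|>0$. There are compact sets $Z\subset K\subset X$ with $|Z|>0$, and open sets $U_M\subset K$, defined for large integers $M$ and decreasing to $\varnothing$, with the following property. For each $z\in Z$, the minimum of $f+\frac M2\|\cdot-z\|^2$ over $K$ is finite and is attained only in $U_M$.*

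**Proof** Choose a compact set $Z$ of positive measure, disjoint from $\operatorname{dom}\partial^Pf$, on which $f\le b$ for some $b\in\mathbb R$. Take $r>0$ with $K=Z+r\mathbb B\subset X$, take $a<\min_Kf$, and put

$$U_M=\big\{y:0<\operatorname{dist}(y,Z)<\sqrt{2(b-a)/M}\big\}.$$

Any minimizer $y$ satisfies $a+\frac M2\|y-z\|^2<b$. For large $M$ it is interior to $K$, so it lies in $\operatorname{dom}\partial^Pf$ and not in $Z$. Thus $y\in U_M$. ∎

***Theorem 4.1*** *Every $g\in\mathcal S(X)$ has property* (I).

**Proof** Let $f$ be proper and lower semicontinuous and satisfy (2.2). It suffices to show that, on each ball where $g=s+w$, either $f\equiv+\infty$ or $f=g+c$. Indeed, $\operatorname{dom}g$ is dense, so overlapping balls fall under the same alternative with the same constant, and $X$ is connected. We may therefore assume that $g=s+w$ on $X$.

We first prove that $f-w$ is superharmonic. Let $B$ be an open ball with closure in $X$. Let $H$ be continuous on $\overline B$ and harmonic in $B$, with $H\le f-w$ on the boundary. Suppose that $f-w-H$ is negative somewhere in $B$.

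The mollifications $w_j$ converge to $w$ uniformly on $\overline B$. So there is $r>0$ such that, for all large $j$ and all $v\in r\mathbb B$, the minimum of $f-w_j-H-\langle v,\cdot\rangle$ over $\overline B$ is attained in $B$. Proposition 4.1 with $\varphi=w_j+H$ gives

$$|r\mathbb B|\le n^{-n}\int_B|\Delta w-\Delta w_j|^n\longrightarrow0,$$

a contradiction. Hence $f-w$ is superharmonic, and in particular $f\in W^{1,1}_{\rm loc}(X)$.

Next we prove that $\partial^Pf(x)\ne\varnothing$ almost everywhere. Otherwise take $Z$ and $U_M$ from Lemma 4.1, and apply Proposition 4.1 with $U=U_M$ and $\varphi=-\frac M2\|\cdot\|^2$. The corresponding set $V$ contains $MZ$. Dividing (4.1) by $M^n$, we obtain

$$|Z|\le\int_{U_M}(1+|\Delta w|)^n\longrightarrow0,$$

again a contradiction.

By (2.2) and Lemma 2.1, $f=g+c$ almost everywhere. The superharmonic functions $f-w$ and $s+c$ then agree almost everywhere, hence everywhere. ∎

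For locally Lipschitz functions, the Laplacian can be replaced by a nonlinear operator, or by a bound on the $n$-dimensional Hausdorff measure $\mathcal H^n$ of the graph of the subdifferential.

***Theorem 4.2*** *A locally Lipschitz function $g$ on $X$ has property* (I) *under either of the following assumptions.*

(a) *For each compact $K\subset X$ there is $C\ge0$ such that*

$$\lambda_{\max}(A)\le C\big(1+\lambda_{\min}(A)^-\big)\quad\text{whenever }x\in K\text{ and }(v,A)\in J^{2,-}g(x).\tag{4.3}$$

(b) *For each compact $K\subset X$, the set $\{(x,v):x\in K,\ v\in\partial^Pg(x)\}$ has finite $\mathcal H^n$ measure.*

**Proof** Let $f$ be proper and lower semicontinuous and satisfy (2.2). It is locally Lipschitz, so by Lemma 2.1 we need only prove that $\partial^Pf(x)\neq\varnothing$ almost everywhere. Suppose not, and take $Z$, $K$ and $U_M$ from Lemma 4.1.

(a) Let $C$ correspond to a compact neighborhood of $K$. By Theorem 3.2, the subjets of $f$ at points of $K$ satisfy (4.3). Put $F=(f+\frac M2\|\cdot\|^2)_K^*$, and let $V$ be the set of points of $MZ$ where $F$ is twice differentiable.

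For $v\in V$, we have $x=\nabla F(v)\in U_M$. Write $P=D^2F(v)$. For $\varepsilon>0$, Lemma 3.1 gives

$$\big(v-Mx,\;(P+\varepsilon I)^{-1}-MI\big)\in J^{2,-}f(x).$$

This matrix is at least $-MI$. So (4.3) implies

$$(P+\varepsilon I)^{-1}\le\big(M+C(1+M)\big)I\le(2C+1)MI.$$

Letting $\varepsilon\downarrow0$, we get $P\ge I/((2C+1)M)$.

The map $\nabla F$ is injective on $V$: equal gradients at two points would make $F$ affine on the segment between them, contrary to $P>0$. It is also differentiable relative to $V$, so $V$ splits into countably many measurable sets on which it is Lipschitz. The area formula gives

$$|U_M|\ge\int_V\det D^2F\ge(2C+1)^{-n}|Z|.$$

This contradicts $|U_M|\to0$.

(b) Let $\Gamma_M$ be the part of the graph of $\partial^Pg$ lying over $U_M$. These sets decrease to $\varnothing$, so $\mathcal H^n(\Gamma_M)\to0$. For $z\in Z$, a minimizer $x$ from Lemma 4.1 satisfies $M(z-x)\in\partial^Pf(x)\subset\partial^Pg(x)$. Thus the $2$-Lipschitz map $(x,v)\mapsto x+v/M$ sends $\Gamma_M$ onto a set containing $Z$. Hence $|Z|\le2^n\mathcal H^n(\Gamma_M)\to0$, a contradiction. ∎

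***Remark 4.2*** A continuous uniformly elliptic operator with ellipticity constants $0<\lambda\le\Lambda$ satisfies

$$\Phi(x,v,A)\ge\Phi(x,v,0)+\lambda\operatorname{tr}A^+-\Lambda\operatorname{tr}A^-.$$

Its locally Lipschitz supersolutions therefore satisfy (4.3) and have property (I).

## 5 Functions That Are Not Determined

We first construct Lipschitz functions whose proximal subgradients exist only on a countable subset of a given dense set.

Put $\theta(t)=t-t^{3/2}$. For a finite set $S\subset\mathbb R^n$, let $d_S=\min\{1,\operatorname{dist}(\cdot,S)\}$, with $d_\varnothing=1$. Call a continuous function $u\colon\mathbb R^n\to\mathbb R$ *$S$-admissible* if it is smooth with $\|\nabla u\|<1$ outside $S$, and equals $u(y)+\theta(\|\cdot-y\|)$ near each $y\in S$. Such a function is $1$-Lipschitz.

***Lemma 5.1*** *Let $u$ be $S$-admissible and $k\ge1$. There is $r\in\,]0,1]$ such that every continuous $f$ with $|f-u|\le d_S^2$ satisfies $\partial^Pf(y)=\mathbb U$ for $y\in S$, and has no $k$-contact point $x$ with $0<d_S(x)<r$.*

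**Proof** Let $y\in S$ and let $t=\|x-y\|$ be small. Then $f(x)=f(y)+t-t^{3/2}+O(t^2)$, which gives $\partial^Pf(y)=\mathbb U$. Moreover,

$$f(y)+f(2x-y)-2f(x)\le-(2^{3/2}-2)t^{3/2}+6t^2.$$

If $x$ is a $k$-contact point and $t<1/k$, the left side is at least $-kt^2$. This is impossible for positive $t$ below a bound independent of $f$. ∎

***Lemma 5.2*** *Let $D\subset\mathbb R^n$ be dense, $S\subset D$ finite, and $u_1,u_2$ be $S$-admissible. Let $k\ge1$ and $\varepsilon\in\,]0,1]$. There are a finite set $S'$ with $S\subset S'\subset D$ and $S'$-admissible functions $\hat u_1,\hat u_2$ such that, for $i=1,2$:*

(a) $|\hat u_i-u_i|\le\varepsilon d_S^2$, *and if $n\ge3$ then* $\|\hat u_i-u_i\|_{W^{2,n/2}(\mathbb R^n)}\le\varepsilon$;

(b) *$\hat u_i$ has no $k$-contact point in $k\mathbb B\setminus S'$.*

**Proof** Take $r$ from Lemma 5.1, valid for both functions. Put

$$K=\{x\in k\mathbb B:d_S(x)\ge r\},\qquad K'=K+\tfrac r2\mathbb B.$$

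On $K'$ we have $d_S\ge r/2$, $\|\nabla u_i\|\le L<1$ and $\|D^2u_i\|\le H$ for some constants $L,H$. Fix $L'\in\,]L,1[$ and $N>9n(H+k)$. All choices below are common to both functions, so we write $u$ for either one. The parameter $\rho>0$ will be small, $\ell=\log(1/\rho)$, and $C$ denotes constants independent of $\rho$.

For each point of $\rho\mathbb Z^n\cap(K+\frac r4\mathbb B)$, choose a point of $D$ within distance $\rho/4$. The chosen points form a $\rho/2$-separated set $Y$ with at most $C\rho^{-n}$ elements. For small $\rho$,

$$x\in\operatorname{conv}\big(Y\cap(x+3\sqrt n\rho\,\mathbb B)\big)\quad\text{for all }x\in K.\tag{5.1}$$

Indeed, for each unit vector $e$, some $y\in Y$ is within $\sqrt n\rho$ of $x+2\sqrt n\rho e$. It satisfies $\langle e,y-x\rangle>0$, so $x$ cannot be separated from that convex hull.

We now lower $u$ around each point of $Y$. Fix a smooth convex nondecreasing function $\psi$ on $\mathbb R$ with $\psi=0$ on $]-\infty,3/2]$ and $\psi(2)=1$. Define

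$$\beta(t)=N\rho^2\,\psi\Big(\frac{\log(t+\rho^2)}{\log\rho}\Big),\qquad b(x)=\sum_{y\in Y}\beta(\|x-y\|),\qquad\tilde u=u-b.$$

Then $\beta(0)=N\rho^2$ and $\beta(t)=0$ for $t\ge\rho^{3/2}$. For small $\rho$, the summands of $b$ have disjoint supports in $K'$. Differentiation gives

$$|\beta'(t)|\le\frac{C\rho^2}{\ell(t+\rho^2)}\le\frac C\ell,\qquad0\le\beta''(t)\le\frac{C\rho^2}{\ell(t+\rho^2)^2}.$$

Thus $b$ and $\nabla b$ tend uniformly to zero with $\rho$, and $\|\nabla\tilde u\|\le L'$ on $K'\setminus Y$ for small $\rho$. If $n\ge3$ and $p=n/2$, then

$$\int\|D^2b\|^p\le C\rho^{-n}\Big(\frac{\rho^2}\ell\Big)^p\int_0^1\frac{t^{n-1}\,dt}{t^p(t+\rho^2)^p}\le C\ell^{1-p}\longrightarrow0.$$

Here the pointwise Hessian is the weak one, since $\nabla b$ is bounded and its singularities are isolated. So, for small $\rho$, the function $\tilde u$ satisfies (a) with $\varepsilon/2$ in place of $\varepsilon$.

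Call the ball $\{x:\beta(\|x-y\|)\ge N\rho^2/2\}$ the *core* around $y\in Y$. If $\sigma\le2$ and $\psi(\sigma)\ge1/2$, convexity gives $\psi'(\sigma)\ge1$. In a core we also have $t+\rho^2\le\rho^{3/2}$, where $t=\|x-y\|$. Hence, for small $\rho$,

$$\beta''(t)\ge\frac N{\ell\rho}>H+k\quad\text{in each core}.\tag{5.2}$$

Fix $\rho$ satisfying all these requirements and $3\sqrt n\rho<\min\{1/k,r/2\}$.

Next we give $\tilde u$ the required form near $Y$. Fix a smooth concave function $m$ on $\mathbb R$ with $m(t)=t$ for $t\le-1$ and $m(t)=0$ for $t\ge1$; thus $0\le m'\le1$. Put $R=8/(1-L')$. For small $\tau>0$ and $y\in Y$, define on $y+R\tau\mathbb B$

$$q=\tilde u(y)-2\tau+\theta(\|\cdot-y\|),\qquad\hat u=\tilde u+\tau\,m\big((q-\tilde u)/\tau\big).$$

Put $\hat u=\tilde u$ outside these balls. For small $\tau$ the balls lie in the cores, and on each of them

$$q-\tilde u\ge-2\tau+\tfrac12(1-L')\|\cdot-y\|.$$

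So $\hat u=\tilde u$ near the boundary of the ball, $\hat u=q$ near $y$, and $-2\tau\le\hat u-\tilde u\le0$. Away from $y$, the gradient of $\hat u$ is a convex combination of $\nabla\tilde u$ and $\nabla q$. Hence $\hat u$ is admissible for $S'=S\cup Y$.

With $\xi=\nabla q-\nabla\tilde u$, we have on the punctured ball

$$D^2\hat u=(1-m')D^2\tilde u+m'D^2q+\tau^{-1}m''\,\xi\otimes\xi.\tag{5.3}$$

Its norm is at most $C_\rho/\|x-y\|$, with $C_\rho$ independent of $\tau$. Therefore $\hat u-\tilde u\to0$ in $W^{2,n/2}$ as $\tau\downarrow0$ when $n\ge3$, and (a) holds for small $\tau$.

It remains to prove (b). By (a) and Lemma 5.1, only points $x\in K\setminus Y$ need to be considered.

Suppose that $x$ lies in the core around $y$. By (5.2), the second derivative of $\tilde u$ at $x$ in the unit direction of $x-y$ is less than $-k$. For small $\tau$ the same is true of $q$ on $y+R\tau\mathbb B$, because $\theta''(t)\to-\infty$ as $t\downarrow0$. Since $m''\le0$, (5.3) shows that it is true of $\hat u$. So $x$ is not a $k$-contact point.

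Suppose that $x$ lies in no core. Then $\hat u(x)\ge u(x)-N\rho^2/2$, while $\hat u(y)\le u(y)-N\rho^2$ for $y\in Y$. Write $x=\sum\lambda_yy$ according to (5.1). Taylor's formula for $u$ gives

$$\sum\lambda_y\hat u(y)-\hat u(x)\le\tfrac12(9nH-N)\rho^2<-\tfrac12\,9nk\rho^2.$$

At a $k$-contact point, averaging (2.1) would give the opposite inequality. ∎

***Proposition 5.1*** *Let $n\ge1$, let $D\subset\mathbb R^n$ be dense, and let $a_1,a_2\in\mathbb U$ and $\varepsilon\in\,]0,1]$. There are a countable set $D'\subset D$ and $1$-Lipschitz functions $f_1,f_2$ on $\mathbb R^n$ such that $|f_i-\langle a_i,\cdot\rangle|\le\varepsilon$ and*

$$\partial^Pf_1(x)=\partial^Pf_2(x)=\begin{cases}\mathbb U&\text{if }x\in D',\\ \varnothing&\text{otherwise.}\end{cases}$$

*If $n\ge3$, both functions can be taken in $W^{2,n/2}_{\rm loc}$. If $a_1\ne a_2$, their difference is not constant.*

**Proof** Start with $S_0=\varnothing$, $u_i^0=\langle a_i,\cdot\rangle$ and $\varepsilon_0=\varepsilon$. At step $k\ge1$, apply Lemma 5.2 to $u_1^{k-1},u_2^{k-1}$ with tolerance $\varepsilon_{k-1}/2$. Call the results $S_k$ and $u_1^k,u_2^k$.

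Choose $\varepsilon_k\in\,]0,\varepsilon_{k-1}/2]$ so that, for $i=1,2$, no $1$-Lipschitz $f$ with $|f-u_i^k|\le\varepsilon_kd_{S_k}^2$ has a $k$-contact point in $k\mathbb B\setminus S_k$. To see that this is possible, use Lemma 5.1 on an open neighborhood of $S_k$. The rest of $k\mathbb B$ is compact and contains no $k$-contact point of $u_i^k$. Under uniform convergence of $1$-Lipschitz functions, a limit of $k$-contact points is a $k$-contact point of the limit function, so a small $\varepsilon_k$ works there too.

The functions $d_{S_k}$ decrease with $k$. Hence $u_i^k$ converges uniformly to a $1$-Lipschitz function $f_i$ with $|f_i-u_i^k|\le\varepsilon_kd_{S_k}^2$ for every $k\ge0$. For $n\ge3$ it also converges in $W^{2,n/2}_{\rm loc}$.

Put $D'=\bigcup_kS_k$. Lemma 5.1 gives $\partial^Pf_i=\mathbb U$ on $D'$. Every point of $\operatorname{dom}\partial^Pf_i$ is a $k$-contact point in $k\mathbb B$ for large $k$, and so lies in $D'$. Finally, $f_1-f_2$ is unbounded if $a_1\ne a_2$. ∎

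We use these functions to show that in Theorem 4.1 the inclusion cannot be enlarged, the exponent $n$ cannot be lowered, and superharmonic cannot be replaced by subharmonic.

***Proposition 5.2*** *Let $n\ge2$.*

(a) *There is a Lipschitz superharmonic function $g\in W^{2,n}_{\rm loc}(\mathbb R^n)$ that fails* (I$_\gamma$) *for every $\gamma>0$. It is not constant, although its limiting and Clarke subdifferentials contain $0$ at every point.*

(b) *There is a Lipschitz subharmonic function $g$, belonging to $W^{2,p}_{\rm loc}(\mathbb R^n)$ for every $1\le p<n$, that fails* (I).

**Proof** We first show how to cancel a gradient at one point. Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,+\infty[$. For small $r>0$, put $\ell=\log(1/r)$ and $\chi(t)=\zeta(\log t/\log r)$, with $\chi(0)=1$. Then $\chi=1$ on $[0,r]$, $\chi=0$ on $[\sqrt r,+\infty[$, and $t|\chi'|+t^2|\chi''|\le C/\ell$. For $a\in\mathbb B$ define

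$$w^\pm(x)=-\chi(\|x\|)\langle a,x\rangle\pm\frac{C_0}\ell\sqrt{\|x\|^2+r^2}.$$

The Hessian of the first term vanishes for $\|x\|<r$, and has norm at most $C/(\ell\|x\|)$ elsewhere. The Laplacian of the square root is at least $(n-1)/\sqrt{\|x\|^2+r^2}$. So, for a suitable $C_0$ independent of $r$, the smooth function $w^+$ is subharmonic and $w^-$ is superharmonic. Moreover,

$$\nabla w^\pm(0)=-a,\qquad\|\nabla w^\pm+\chi a\|\le\frac C\ell,\qquad\|D^2w^\pm(x)\|\le\frac C{\ell(\|x\|+r)}.$$

The integral of $\|D^2w^\pm\|^n$ over a fixed ball is thus $O(\ell^{1-n})$. As $r\downarrow0$, it follows that $w^\pm\to0$ locally uniformly, in $W^{2,n}_{\rm loc}$, and in $C^2$ on compact sets avoiding the origin.

Suppose that $u$ has Lipschitz constant less than $1$ and is smooth near $y$, and take $a=\nabla u(y)$. Then $u+w^\pm(\cdot-y)$ has zero gradient at $y$. Its gradient is $(1-\chi)a+o(1)$ on $y+\sqrt r\,\mathbb B$, and $\nabla u+o(1)$ almost everywhere outside, uniformly. So its Lipschitz constant is still less than $1$ for small $r$.

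Fix a dense sequence $(y_k)_{k\ge1}$ of distinct points and a unit vector $e$.

(a) Start with $g_0=\frac12\langle e,\cdot\rangle$. Put $g_k=g_{k-1}+h_k$, where $h_k=w^-(\cdot-y_k)$ cancels the gradient at $y_k$. Choose $r$ so small that $g_k$ has Lipschitz constant less than $1$, and that the uniform and $W^{2,n}$ norms of $h_k$ on $k\mathbb B$ are at most $2^{-k-4}$. Require also, for $j<k$ and $x\in y_j+\mathbb B$, that

$$\|\nabla h_k(y_j)\|\le2^{-k},\qquad|h_k(x)-h_k(y_j)-\langle\nabla h_k(y_j),x-y_j\rangle|\le2^{-k}\|x-y_j\|^2.$$

This is possible by $C^2$ convergence near $y_j$ and uniform convergence on $y_j+\mathbb B$.

The limit $g$ is $1$-Lipschitz, superharmonic and in $W^{2,n}_{\rm loc}$, with $g(e)-g(0)>1/4$. Since $g_j$ is smooth and $\nabla g_j(y_j)=0$,

$$v_j:=\sum_{k>j}\nabla h_k(y_j)\in\partial^Pg(y_j),\qquad\|v_j\|\le2^{-j}.$$

This proves the assertion about the limiting and Clarke subdifferentials.

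Given $\gamma>0$, choose $\gamma'\in\,]0,\gamma[$ with $\gamma-\gamma'<1/8$. Apply Proposition 5.1 to the dense set $D=\{y_j:2^{-j}\le\gamma-\gamma'\}$, with $a_1$ close to $-e$ and $\varepsilon$ small. We obtain $f=\gamma'f_1$ such that $f(0)-f(e)>\gamma-1/4$. Its proximal subdifferential is empty outside $D$, and for $y_j\in D$,

$$\partial^Pf(y_j)\subset\gamma'\mathbb B\subset v_j+\gamma\mathbb B.$$

Thus (1.2) holds, whereas $(g-f)(e)-(g-f)(0)>\gamma$.

(b) For $\tau>0$ put

$$\kappa_\tau(x)=\frac12\int_0^{\|x\|}(1+t/\tau)^{1-n}\,dt.$$

This function is subharmonic, because $t^{n-1}(1+t/\tau)^{1-n}$ increases with $t$ and the origin is its minimum point. Its gradient has norm at most $1/2$ and, as $\tau\downarrow0$, tends to zero uniformly outside each neighborhood of the origin. Also,

$$\|D^2\kappa_\tau(x)\|\le C\|x\|^{-1}(1+\|x\|/\tau)^{1-n}.$$

By dominated convergence, $\kappa_\tau\to0$ locally uniformly and in $W^{2,p}_{\rm loc}$ for $1\le p<n$.

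Start with $g_0=0$ and put $g_k=g_{k-1}+h_k$, where $h_k=(w^++\kappa_\tau)(\cdot-y_k)$ and $w^+$ cancels the gradient of $g_{k-1}$ at $y_k$. The function $g_k$ is smooth outside $\{y_1,\dots,y_k\}$. Choose first $r$ and then $\tau$ small. After the cancellation the gradient has norm less than $1/4$ near $y_k$, so $g_k$ still has Lipschitz constant less than $1$. We may also require that the uniform and $W^{2,n-1/k}$ norms of $h_k$ on $k\mathbb B$ be at most $2^{-k}$, and that

$$|h_k(x)-h_k(y_j)|\le2^{-k-2}\|x-y_j\|\quad\text{for }j<k\text{ and }x\in y_j+\mathbb B.$$

The limit $g$ is subharmonic and has the stated regularity. As $x\to y_j$,

$$g(x)-g(y_j)\ge\big(\tfrac12-\tfrac18+o(1)\big)\|x-y_j\|,$$

so $\frac14\mathbb B\subset\partial^Pg(y_j)$. Apply Proposition 5.1 with $D=\{y_j:j\ge1\}$ and $a_1\ne a_2$. Both $f_1/4$ and $f_2/4$ satisfy (2.2), and they cannot both differ from $g$ by a constant. ∎

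By [20, Theorem 4.1], the function in (a) is not subdifferentially and directionally stable, although it has property (I). Note also that the function $f$ in the proof of (a) has strict local minima, so it is not superharmonic. Theorem 3.2 therefore also fails under every positive enlargement.

## 6 Equality, Inclusion and $\gamma$-Inclusion

We can now separate the three properties of Definition 2.1.

***Theorem 6.1*** *Let $n\ge2$, $1\le p<\infty$ and $\gamma>0$. Let $\mathcal W_p$ be the class of locally Lipschitz functions in $W^{2,p}_{\rm loc}(\mathbb R^n)$.*

(a) *All members of $\mathcal W_p$ have property* (E) *if and only if $p>n/2$ or $n=2$.*

(b) *All members of $\mathcal W_p$ have property* (I) *if and only if $p\ge n$.*

(c) *All members of $\mathcal W_p$ have property* (I$_\gamma$) *if and only if $p>n$.*

**Proof** The classes $\mathcal W_p$ decrease as $p$ increases. So necessity in (a), (b) and (c) follows from Propositions 5.1, 5.2(b) and 5.2(a), respectively.

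Sufficiency in (b) is Theorem 4.1. If $p>n$, every $g\in\mathcal W_p$ is of class $C^1$, hence Clarke regular. Locally Lipschitz Clarke regular functions have property (I$_\gamma$) by [20, Proposition 3.3 and Theorem 4.1]. This gives sufficiency in (c).

For (a) we recall the classical argument. If $p>n/2$ or $n=2$, then $W^{2,p}(\mathbb U)$ embeds in $L^\infty(\mathbb U)$ [1, Theorem 4.12]. Let $g\in\mathcal W_p$. For almost every $x$, the averages of $\|D^2g\|^p$ over $x+r\mathbb B$ stay bounded as $r\downarrow0$. By the embedding, Poincaré's inequality and scaling, there are affine functions $l_j$ such that

$$|g-l_j|\le C_x4^{-j}\quad\text{on }x+2^{-j}\mathbb B.$$

It follows that $l_j(x)=g(x)+O(4^{-j})$ and $\|\nabla l_{j+1}-\nabla l_j\|=O(2^{-j})$. With $v=\lim_j\nabla l_j$ we obtain

$$g(y)=g(x)+\langle v,y-x\rangle+O(\|y-x\|^2).$$

Thus $\partial^Pg$ is nonempty almost everywhere. If $f$ is proper and lower semicontinuous with $\partial^Pf=\partial^Pg$, then $f$ is locally Lipschitz, and Lemma 2.1 shows that $f-g$ is constant. ∎

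For homogeneous equations, the amount of ellipticity needed can also be identified exactly.

***Theorem 6.2*** *Let $\Phi$ be a continuous, nondecreasing and positively homogeneous real function on the symmetric $n\times n$ matrices. The following are equivalent.*

(a) *$\Phi(e\otimes e)>0$ for every unit vector $e$.*

(b) *Every locally Lipschitz supersolution of $\Phi(D^2u)=0$ on $\mathbb R^n$ has property* (I).

(c) *Every such supersolution has property* (E).

**Proof** Assume (a). We claim that, for some $C$, the inequality $\Phi(A)\le0$ implies $\lambda_{\max}(A)\le C\lambda_{\min}(A)^-$. Otherwise homogeneity gives matrices $A_j$ with $\Phi(A_j)\le0$, $\lambda_{\max}(A_j)=1$ and $\lambda_{\min}(A_j)\ge-1/j$. A cluster point $A$ satisfies $A\ge e\otimes e$ for some unit vector $e$. Then $\Phi(e\otimes e)\le\Phi(A)\le0$, contrary to (a). The claim and Theorem 4.2(a) give (b), which implies (c).

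Now suppose that $\Phi(e\otimes e)\le0$ for some unit vector $e$. Take $f_1,f_2$ from Proposition 5.1 in dimension one, with nonconstant difference, and put $g_i=f_i(\langle e,\cdot\rangle)$. Since $\partial^Pg_i(x)=\partial^Pf_i(\langle e,x\rangle)\,e$, the function $g_1$ fails (E).

Let $(v,A)\in J^{2,-}g_1(x)$. As $g_1$ is constant on $x+e^\perp$, the quadratic form of $A$ is nonpositive on $e^\perp$. So for each $\varepsilon>0$ there is $t>0$ with $A-\varepsilon I\le t\,e\otimes e$, and hence $\Phi(A-\varepsilon I)\le0$. Letting $\varepsilon\downarrow0$ shows that $g_1$ is a supersolution. Thus (c) fails. ∎

Condition (a) is weaker than uniform ellipticity. It holds, for example, for $\Phi=\lambda_{\max}$ and for $\Phi=\lambda_{\min}+\lambda_{\max}$.
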